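# A Short Proof That Model Differentiation Can Improve Accuracy and Welfare in a Federated Learning Oligopoly

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL), organizations that train a model together may also sell to the same customers. Huang, Dachille, and Liu studied three such organizations, assuming uniform customer valuations and accuracies that are monotone in the coalition. Their main theorem states that there exist scenarios in which their model differentiation mechanism raises both the best accuracy and the social welfare of the core stable outcome. This article gives a short, self-contained proof under the same assumptions. One quadratic bound per organization replaces the piecewise analysis of the pricing game. In an explicit scenario, the mechanism spaces the accuracies equally, so that all revenues are proportional to the spacing and the division of customers is fixed. Stability under the mechanism then follows by comparing five numbers, and the welfare gain holds customer by customer. In this scenario, separation is the only core stable structure without the mechanism, and the grand coalition is the only one with it.**

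***Index Terms*—Core stability, federated learning (FL), price competition, social welfare, vertical differentiation.**

## I. INTRODUCTION

### A. Motivations

Federated learning (FL) lets organizations improve their models without pooling raw data. For competitors this has a cost, because models of similar quality command low prices. Huang, Dachille, and Liu [1] captured this tension in a three-stage game of coalition formation, pricing, and purchasing. They also proposed a mechanism under which an organization may lower the accuracy that it offers.

For three competitors, uniform valuations, and monotone accuracies, they obtained two existence results.

1) *Competition Can Prevent FL [1, Th. 2]:* In some scenarios, the core stable outcome is that every organization trains alone.
2) *Differentiation Can Help [1, Th. 3]:* In some scenarios, the mechanism strictly raises the best accuracy and the social welfare of the core stable outcome.

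We call the second result the main theorem. It compares two games, each with five coalition structures, and every structure induces its own price equilibrium. In [1], that equilibrium is found by splitting each revenue into concave segments, optimizing on each, and comparing the optima. This prompts a first question.

*Question 1: Can the pricing game be solved without examining these segments?*

It can. An organization that ignores some of the constraints on its market can only overestimate its revenue. The overestimate is the positive part of a single concave quadratic, and it is exact at the candidate equilibrium. This rules out all deviations at once.

The two coalition games still involve thirty equilibrium revenues, and two welfare values must then be compared.

*Question 2: Can stability and welfare be compared without evaluating all these quantities?*

They can, in a suitable scenario. Without the mechanism, one small accuracy gap makes both of the weaker organizations earn little, and every FL coalition contains one of them. With the mechanism, the two gaps are equal, and all organizations prefer the coalition with the widest gap. If the local accuracies are also equally spaced, no customer changes provider between the two stable outcomes.

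### B. Key Contributions

All results concern the three-organization model of [1] with uniform valuations.

1) *Pricing Without Segments:* For distinct accuracies, we obtain the price equilibrium and its uniqueness among pure strategies from one inequality and one linear system.
2) *A Short Proof of the Main Theorem:* One monotone scenario, which can be checked by hand, proves both [1, Th. 2] and [1, Th. 3]. We invoke no result from [1] or elsewhere.
3) *Uniqueness and Customer Surplus:* In that scenario, both core stable structures are unique. The mechanism also raises each organization's revenue and the total customer surplus.

Section II discusses earlier work, and Section III fixes the model. Sections IV and V treat the game without and with the mechanism. Section VI adds remarks that the main proof does not need, and Section VII concludes. The Appendix contains the complete proofs for Sections IV and V.

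## II. RELATED WORK

### A. Coalition Stability

Donahue and Kleinberg [2] studied stable FL coalitions without a downstream market. Farrell and Scotchmer [3] showed that a stable partition exists when all players rank coalitions in the same way; see also [4]. Our stability argument under the mechanism is an elementary instance of their idea. What we add is the observation that equal spacing produces such a common ranking in this market.

### B. Vertical Differentiation

Solving for prices through neutral customers and first-order conditions is classical, as is the principle that quality gaps soften competition [5], [6]. Gabszewicz, Marini, and Tarola [7] used equally spaced qualities to obtain a nonempty core. Their coalitions collude on prices, whereas the coalitions here share training and continue to compete.

### C. Business Competition in FL

Tsoy and Konstantinov [8] analyzed when competitors gain from sharing data. Werner, Karimireddy, and Jordan [9] showed that full sharing eliminates revenue in a duopoly, while sharing that keeps qualities apart can benefit both firms.

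The model, the mechanism, the equilibrium prices, and the two existence statements treated here are all due to [1]. Our contribution is the argument, and we know of no other proof of the main theorem outside [1]. The supplementary appendix of [1] was not available to us, so our comparison is with the route laid out in the article itself. That route optimizes prices segment by segment and treats the mechanism as an iteration that converges in polynomial time. It illustrates the theorems with revenue and welfare tables computed from trained models. Our argument needs none of these steps.

## III. SYSTEM MODEL

### A. Federated Learning Process

The organizations form the set $\mathcal N=\{1,2,3\}$. If $\mathcal S\subseteq\mathcal N$ trains jointly, organization $n$ obtains accuracy $A_n(\mathcal S)\in[0,1]$. This equals its local accuracy $A_n(\emptyset)$ when $n\notin\mathcal S$ or $\mathcal S=\{n\}$. Training enters the game only through these numbers, and a *scenario* is a choice of them.

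We write $q_n$ for the accuracy offered to customers. Without the mechanism, $q_n=A_n(\mathcal S)$.

### B. Customers and Organizations

Each organization posts a price $p_n\ge0$. There is a unit mass of customers. A customer with valuation $\theta$ buys from exactly one organization $d_\theta$, chosen to maximize the payoff $\theta q_n-p_n$. The revenue $R_n$ is $p_n$ times the mass of customers who choose $n$. The two assumptions of [1] are as follows.

*Assumption 1:* The valuation $\theta$ is uniform on $[0,\theta_{\max}]$.

*Assumption 2:* If $\mathcal S\subseteq\mathcal T$, then $A_n(\mathcal S)\le A_n(\mathcal T)$ for every $n$.

Dividing valuations and prices by $\theta_{\max}$ preserves all comparisons, so we set $\theta_{\max}=1$. Social welfare is the sum of all customer payoffs and revenues. Payments cancel in this sum, which leaves

$$W=\int_0^1\theta\,q_{d_\theta}\,d\theta. \tag{1}$$

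### C. Three-Stage Game Formulation

A coalition structure, that is, a partition of $\mathcal N$, forms in Stage I. Prices form a pure-strategy Nash equilibrium (NE) in Stage II, and customers buy in Stage III.

A structure has at most one block with two or more members. We call that block its FL coalition $\mathcal S$. The *grand coalition* has $\mathcal S=\mathcal N$. For *separation* into singletons, we put $\mathcal S=\emptyset$. Let $R_n(\mathcal S)$ be the resulting equilibrium revenue, and note that $R_n(\{n\})=R_n(\emptyset)$.

*Definition 1:* A nonempty coalition $\mathcal T\notin\Pi$ *blocks* a structure $\Pi$ with FL coalition $\mathcal S$ if $R_n(\mathcal T)>R_n(\mathcal S)$ for all $n\in\mathcal T$. A structure that no coalition blocks is *core stable*.

## IV. COMPETITIVE CASE

We work backward through the stages. For offered accuracies $q_1>q_2>q_3$, put

$$a=q_1-q_2,\qquad b=q_2-q_3,\qquad t=\frac{a}{a+b}.$$

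### A. Stage III—Customer Purchasing

The types that are neutral between organizations 1 and 2, and between 2 and 3, are

$$x=\frac{p_1-p_2}{a},\qquad y=\frac{p_2-p_3}{b}.$$

Define

$$Q_1=p_1(1-x),\qquad Q_2=p_2(x-y),\qquad Q_3=p_3\,y.$$

*Lemma 1:* Let Assumption 1 hold and $q_1>q_2>q_3$. At all prices, $R_n\le\max\{Q_n,0\}$. If $0<y<x<1$, then organizations 3, 2, 1 serve $[0,y)$, $(y,x)$, $(x,1]$, respectively, and $R_n=Q_n$.

Each $Q_n$ is a concave quadratic in $p_n$. Lemma 1 lets us optimize it in place of the true revenue, which answers Question 1.

### B. Stage II—Organization Pricing

*Proposition 1:* Let Assumption 1 hold and $q_1>q_2>q_3$. The pricing game has exactly one NE. It satisfies $y=t/6$, $x=y+1/3$, and

$$R_1=\frac{a(4-t)^2}{36},\qquad R_2=\frac{bt}{9},\qquad R_3=\frac{bt^2}{36}. \tag{2}$$

We need only two consequences. First, since $t<1$ and $bt=ab/(a+b)<\min\{a,b\}$,

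$$R_2<\frac{\min\{a,b\}}{9},\qquad R_3<\frac{\min\{a,b\}}{36}. \tag{3}$$

Second, if $a=b=g$, then $t=1/2$, so

$$(y,x)=\Big(\frac1{12},\frac5{12}\Big),\qquad (R_1,R_2,R_3)=\frac{g}{144}\,(49,8,1). \tag{4}$$

### C. Stage I—Organization FL Coalition

*Example 1:* In percent, organizations 1, 2, 3 have accuracies $70,60,50$ when training alone, $71,69,59$ as members of a pair, and $90,89,60$ in the grand coalition. Every additional partner strictly raises a member's accuracy, so Assumption 2 holds. Table I lists the five resulting profiles. Its last column is used in Section V.

**TABLE I. ACCURACIES AND GAPS IN EXAMPLE 1 (PERCENT)**

| $\mathcal S$ | $(A_1,A_2,A_3)$ | $(a,b)$ | $g=\max\{a,\frac{a+b}{2}\}$ |
|---|---|---|---|
| $\emptyset$ | $(70,60,50)$ | $(10,10)$ | $10$ |
| $\{1,2\}$ | $(71,69,50)$ | $(2,19)$ | $10.5$ |
| $\{1,3\}$ | $(71,60,59)$ | $(11,1)$ | $11$ |
| $\{2,3\}$ | $(70,69,59)$ | $(1,10)$ | $5.5$ |
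| $\mathcal N$ | $(90,89,60)$ | $(1,29)$ | $15$ |

*Theorem 1:* Under Assumptions 1 and 2, some scenario has separation as its only core stable structure without model differentiation. Example 1 is such a scenario.

This gives [1, Th. 2]. The reason is that every FL coalition in Table I leaves a gap of at most two points.

## V. COMPETITIVE CASE WITH MODEL DIFFERENTIATION

### A. Adaptive Model Differentiation Mechanism

The mechanism of [1, Algorithm 1] runs between Stages I and II. Write $A_n=A_n(\mathcal S)$ and start from $q_n=A_n$. The organizations update in turn until the profile converges. If $u\ge v$ are the current accuracies of its two rivals, organization $n$ sets

$$q_n\leftarrow\begin{cases}A_n,& q_n\ge u,\\ \min\{A_n,(u+v)/2\},& v<q_n<u,\\ \max\{\min\{A_n,2v-u\},0\},&\text{otherwise.}\end{cases}$$

*Proposition 2:* Let $A_1>A_2>A_3$, with initial gaps $a=A_1-A_2$ and $b=A_2-A_3$. For any order of updates, the mechanism is stationary after one pass. If also $A_2\ge1/2$, its output is

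$$(A_1,\;A_1-g,\;A_1-2g),\qquad g=\max\Big\{a,\frac{a+b}{2}\Big\}. \tag{5}$$

Every row of Table I meets these conditions. By (4), all three organizations therefore rank the rows by $g$.

### B. Three-Stage Solution With Model Differentiation

Let $\mathcal S^*$ and $\tilde{\mathcal S}^*$ be the FL coalitions of the core stable structures without and with the mechanism. Let $W(\mathcal S^*)$ and $W(\tilde{\mathcal S}^*)$ be the equilibrium welfare in the respective games, and put $A^{\max}(\mathcal S)=\max_nA_n(\mathcal S)$.

*Theorem 2 (Main Theorem):* Under Assumptions 1 and 2, there is a scenario in which each of the two games has exactly one core stable structure, and

$$A^{\max}(\tilde{\mathcal S}^*)>A^{\max}(\mathcal S^*),\qquad W(\tilde{\mathcal S}^*)>W(\mathcal S^*).$$

Example 1 is such a scenario, with $\mathcal S^*=\emptyset$ and $\tilde{\mathcal S}^*=\mathcal N$.

This gives [1, Th. 3], and its proof answers Question 2. Each customer keeps the same provider and receives a better model.

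## VI. DISCUSSIONS

### A. Revenues and Customer Surplus

At the cutoffs in (4), equation (1) reads $W=(119q_1+24q_2+q_3)/288$, and total revenue is $116g/288$. Consider Example 1, in units of $\theta_{\max}/28800$. Welfare rises from $9820$ to $12570$, and total revenue rises from $1160$ to $1740$, with each organization gaining 50%. Total customer surplus therefore rises from $8660$ to $10830$. Thus the loss of customer surplus seen in the experiment of [1, Sec. VII-B] does not occur in every scenario.

### B. Robustness of the Example

The proofs of Theorems 1 and 2 give finitely many strict inequalities between revenues, accuracies, and welfare values. By Propositions 1 and 2, these quantities are continuous in the nine accuracies near Example 1. Both theorems therefore hold on a neighborhood of it.

One could also change Definition 1 so that, when one member leaves the grand coalition, the other two keep training together. Only the instability of the grand coalition in Theorem 1 then needs another check. By (2), organization 3 still leaves, because $19(2/21)^2>29(1/30)^2$.

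### C. Incentive Compatibility

For uniform valuations and any three distinct accuracies, (2) also shows that the mechanism lowers no revenue, as stated in [1, Prop. 4]. We use the two cases of Appendix C.

If $a\le b$, then $a+b$ stays fixed and $t$ rises to $1/2$. The revenues are fixed positive multiples of $t(4-t)^2$, $t(1-t)$, and $t^2(1-t)$, which all increase on $[0,1/2]$.

If $a>b$, then $a$ stays fixed and $t$ weakly falls to a value of at least $1/2$. The revenues are fixed positive multiples of $(4-t)^2$, $1-t$, and $t(1-t)$, which all decrease on $[1/2,1]$.

## VII. CONCLUSION

For three organizations with uniform valuations and monotone accuracies, we have given an elementary proof that model differentiation can turn separation into full collaboration while raising accuracy and welfare. The proof rests on a quadratic bound for revenue and on the equal spacing that the mechanism produces. Like the original theorem, the result asserts existence. Characterizing all scenarios in which welfare rises is a natural next question.

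## APPENDIX

### A. Proof of Lemma 1

A customer prefers 1 to 2 exactly when $\theta>x$, and prefers 2 to 3 exactly when $\theta>y$. Hence buyers from 1 lie in $[x,1]$, buyers from 2 lie in $[y,x]$, and buyers from 3 lie in $[0,y]$, where a reversed interval is empty. This gives the bound. If $0<y<x<1$, these intervals partition $[0,1]$ up to endpoints. Since every customer buys, they are then the three markets. ∎

### B. Proof of Proposition 1

The concave quadratics $Q_n$ are each maximized in their own price exactly when

$$p_1=a(1-x),\qquad \frac{p_2}{a}+\frac{p_2}{b}=x-y,\qquad p_3=by. \tag{6}$$

Since $p_1=p_2+ax$ and $p_3=p_2-by$, the outer equations say that $p_2/a=1-2x$ and $p_2/b=2y$. The middle one then says that $x-y=1/3$. So (6) has exactly one solution, with $p_2=bt/3$ and $y=t/6$. It has $0<y<x<1$ and positive prices. By Lemma 1, its revenues are $a(1-x)^2$, $p_2/3$, and $by^2$, which is (2).

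*Existence:* At this solution, $R_n$ is positive and equals the maximum of $Q_n$ over $p_n$. Since $R_n\le\max\{Q_n,0\}$ at all prices, no deviation is profitable.

*Uniqueness:* At any NE, every organization can secure a positive revenue.

1) At price $a/2$, organization 1 sells to all $\theta>1/2$. Hence $R_1>0$ and $p_1>0$.
2) At a small price $\varepsilon>0$, organization 2 sells to all types in $(\varepsilon/b,\,(p_1-\varepsilon)/a)$, which have positive mass. Hence $R_2>0$ and $p_2>0$.
3) At a positive price below $p_1$ and $p_2$, organization 3 sells to all types near $0$. Hence $R_3>0$ and $p_3>0$.

By Lemma 1, every $Q_n$ is then positive, so $0<y<x<1$. Thus $R_n=Q_n$ in a neighborhood of the NE, and the first-order conditions (6) hold. ∎

### C. Proof of Proposition 2

Organization 1 never moves, because no accuracy ever exceeds its initial value.

If $a\le b$, organization 2 moves to $(A_1+A_3)/2$. Before and after this move, $2q_2-A_1\ge A_3$, so organization 3 stays at $A_3$.

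If $a>b$, organization 3 moves to $\max\{2A_2-A_1,0\}$. Before and after this move, $(A_1+q_3)/2\ge A_2$, so organization 2 stays at $A_2$.

In both cases the ranking is preserved and the mover's rivals are unchanged, so later passes change nothing. If $A_2\ge1/2$, then $2A_2-A_1\ge0$, and both cases give (5). ∎

### D. Proof of Theorem 1

Measure accuracies in percent. Under separation, (4) gives $R_2=5/9$ and $R_3=2.5/36$. Every other row of Table I has $\min\{a,b\}\le2$, so (3) gives $R_2<2/9$ and $R_3<2/36$.

Every coalition with at least two members contains organization 2 or 3. That member earns strictly more under separation. Hence the coalition does not block separation, and the member alone blocks the structure containing the coalition. ∎

### E. Proof of Theorem 2

By Theorem 1, $\mathcal S^*=\emptyset$. With the mechanism, (4) and (5) make each revenue a fixed positive multiple of $g$. In Table I, $g$ is strictly largest at $\mathcal N$. So $\mathcal N$ blocks every other structure, nothing blocks the grand coalition, and $\tilde{\mathcal S}^*=\mathcal N$.

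The offered accuracies thus change from $(70,60,50)$ to $(90,75,60)$, and $A^{\max}$ rises from $70$ to $90$. Both profiles are equally spaced. By (4), every customer other than the two neutral types buys from the same organization in both outcomes. That organization's accuracy has strictly risen, so the integrand in (1) strictly rises almost everywhere. Hence $W(\tilde{\mathcal S}^*)>W(\mathcal S^*)$. ∎
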